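# Asymptotic Limits of Debiased DPO with Transitive Raters

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased DPO (DeDPO) trains on many synthetic preference labels and corrects them with $n_l$ human labels. We ask how many human labels any such method can save. We assume that the two images in a pair are independent draws from one distribution, that each rater has a transitive ranking, and that a smooth $d$-parameter model contains the best reward function. We do not assume a Bradley–Terry population or any level of label noise. Our bounds are asymptotic and apply to estimators that must tolerate perturbations of order $n_l^{-1/2}$ in the human preference probabilities.

At every such instance, the squared logit error is at least a universal constant times $d/n_l$, even with unlimited unlabeled data and a labeler that outputs the exact human probabilities. If the optimal logits are bounded by $M$, the largest possible saving over human-only DPO is a factor $\Theta(e^M)$. It is exactly $3/2$ at $M=0$, and below $3.4$ when the fitted odds never exceed $2:1$. Dropping any one of the three assumptions makes the saving unbounded. The main tool is a spectral inequality between rater disagreement and the Bradley–Terry fit.

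## 1 Introduction

Direct Preference Optimization (DPO) [1] and its diffusion version [2] fit an implicit reward to human comparisons. To reduce the cost of these comparisons, Pham et al. [3] proposed DeDPO, which combines synthetic labels with a doubly robust correction. They prove a squared logit error of $\widetilde O(1/(n_l+n_u))$ from $n_l$ human and $n_u$ synthetic labels, with a constant that depends on the labeled fraction. In their experiments, DeDPO comes close to DPO trained on four times as many human labels.

This raises a natural question: **if the synthetic labeler were perfect, how few human labels would suffice?** In binary classification there is no limit to the saving. Labels can be a deterministic function of the input while the best logit in the model is zero. A perfect labeler then removes the whole $1/n_l$ term. Existing bounds on the saving therefore restrict the labeler or assume a correctly specified likelihood.

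Preference data have more structure, because each label comes from somebody's ranking. If the best reward is finite, every group of images must sometimes lose to the rest. No single ranking can do this, so the raters must disagree, and a labeler that sees only the pair cannot predict which rater will answer. We quantify this effect for independently drawn pairs and smooth models that contain the best reward. All lower bounds are in the local asymptotic minimax sense of Section 4.1.

We make three contributions. **First**, we prove an error floor of order $d/n_l$ at every such instance, with a constant that does not depend on the size of the logits (Theorem 1). **Second**, we show that the largest saving is $\Theta(e^M)$ for logits bounded by $M$, and that it tends to exactly $3/2$ as $M\to0$ (Theorem 2). **Third**, we construct examples on which DeDPO approaches these limits, and examples showing that each assumption is needed (Section 5).

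## 2 Related Work

**Debiased alignment.** DeDPO adapts the estimators of doubly robust self-training [4] and prediction-powered inference [5]. Xia et al. [6] analyze a similar loss under a Bradley–Terry model, with upper bounds that improve as the labeler agrees more with humans. Frauen et al. [7] derive efficiency bounds for ranking scores and allow external judges. We show that transitivity controls the size of such an efficiency bound for DPO.

**Limits of synthetic labels.** The closest result in spirit is due to Dorner, Nastl and Hardt [8]. For estimating a model's mean score, they show that a judge no more accurate than that model saves at most a factor of two. Our bounds concern reward learning and put no restriction on the judge's accuracy. The general efficiency formula that we start from is known [9, 10]. It implies that nothing is saved when the likelihood is correctly specified [10], but by itself it gives no bound under misspecification. Minimax bounds for Bradley–Terry estimation [11] likewise concern correctly specified instances. **Our bounds hold at each mixture of rankings that meets our assumptions**, whether or not it is Bradley–Terry.

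**Populations of rankings.** Mixtures of rankings satisfy a triangle inequality [12], and their Bradley–Terry fit orders items by Borda score [13]. Our constant $3/2$ uses the decomposition of preferences into a score part and a cyclic part [14]. The unweighted form of our Lemma 3 follows from Daniels' inequality between Kendall's and Spearman's correlations [15]. To our knowledge, the spectral inequality (Theorem 3) and the resulting limits on label savings are new.

## 3 Preliminaries

**DPO.** An input $y=(c,x^0,x^1)$ consists of a context and two images. The human label is $z=1$ if $x^1$ is preferred and $z=0$ otherwise. Write $g(y)=\mathbb E[z\mid y]$. The model's logit and risk are

$$
f_\theta(y)=r_\theta(c,x^1)-r_\theta(c,x^0),\qquad R(\theta)=\mathbb E\,\ell(f_\theta(y),z),
$$

where $\ell(t,z)=\log(1+e^t)-tz$. In Diffusion-DPO, $r_\theta$ is the scaled improvement in denoising error over the reference model. As in the theory of [3], the input includes the timestep and the noise. We place the timestep in $c$ and each noise draw in its $x$.

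**DeDPO.** For a fixed labeler $\hat g$ with values in $[0,1]$, DeDPO minimizes

$$
\mathbb E_{n_l+n_u}\,\ell(f_\theta,\hat g)+\mathbb E_{n_l}\big[\ell(f_\theta,z)-\ell(f_\theta,\hat g)\big].
$$

The first average is over all pairs and the second is over the human-labeled pairs. The pairs are i.i.d.

**Regularity.** Throughout, $\theta$ ranges over a compact convex subset of $\mathbb R^d$. The reward $r_\theta$ and its first three derivatives in $\theta$ are uniformly bounded. The risk has a unique minimizer $\theta^*$, which is interior.

**Notation.** Let $\sigma$ be the sigmoid, $f^*=f_{\theta^*}$, $s=\sigma(f^*)$ and $\psi=\nabla_\theta f_{\theta^*}$. Define

$$
\begin{aligned}
\Sigma&=\mathbb E[\psi\psi^\top], & H&=\mathbb E[s(1-s)\psi\psi^\top],\\
V&=\mathbb E[(z-s)^2\psi\psi^\top], & V_0&=\mathbb E[g(1-g)\psi\psi^\top].
\end{aligned}
$$

We assume $\Sigma\succ0$. Note that $V=V_0+\mathbb E[(g-s)^2\psi\psi^\top]$. Finally, put $\Omega=H^{-1}VH^{-1}$ and $\Omega_0=H^{-1}V_0H^{-1}$.

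## 4 Main Results

### 4.1 Problem setting

**Assumption 1 (Independent candidates).** Given $c$, the images $x^0,x^1$ are i.i.d. from a distribution $\mu_c$.

**Assumption 2 (Transitive raters).** Each label comes from an independently drawn rater $\omega$ with a jointly measurable utility $\xi_\omega(c,x)$. The rater picks the image of higher utility and breaks ties by a fair coin.

**Assumption 3 (The model contains the best reward).** The logit $f^*$ minimizes the risk among all logits $r(c,x^1)-r(c,x^0)$ with $r$ bounded and measurable.

Assumption 2 allows any distribution over utilities. Assumption 3 does not require $g=s$. It holds automatically when the model has a free reward for each image in each context.

**What debiasing requires.** An estimator that simply trusts the labeler has no error if the labeler happens to be right. A debiased estimator must also work when the labeler is slightly wrong. We therefore keep the labeler and the input distribution fixed, and perturb the human preferences to

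$$
g_u=g+g(1-g)\,u^\top\psi
$$

for small $u\in\mathbb R^d$. Let $\theta(u)$ minimize the risk under $g_u$. The *local risk* of a sequence of estimators $\hat f$ is

$$
\mathcal R(\hat f)=\sup_{I}\ \liminf_{n_l\to\infty}\ \max_{u\in I}\ n_l\,\mathbb E_{u/\sqrt{n_l}}\big\|\hat f-f_{\theta(u/\sqrt{n_l})}\big\|_2^2,
$$

where $I$ ranges over finite subsets of $\mathbb R^d$. The estimator may know the input distribution and the unperturbed $g$. The next lemma is a case of standard efficiency theory [9, 10].

**Lemma 1.** *Under Assumptions 1–3, the following hold as $n_l\to\infty$.*

1. *For DPO on the human labels alone, $\sqrt{n_l}(\hat\theta-\theta^*)\Rightarrow N(0,\Omega)$.*
2. *For DeDPO with $n_l/(n_l+n_u)\to p\in[0,1]$, the limit is centered normal with covariance*
$$
p\,\Omega+(1-p)\Big(\Omega_0+H^{-1}\operatorname{Cov}\big((g-\hat g)\psi\big)H^{-1}\Big).
$$
3. *Every estimator has $\mathcal R(\hat f)\ge\operatorname{tr}(\Sigma\Omega_0)$. The analogous local risk for a linear functional $e^\top\theta$ is at least $e^\top\Omega_0e$.*

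Thus $\Omega_0$ is the best possible covariance, and DeDPO attains it when $\hat g=g$ and $p=0$. We define the **label saving** of an instance as

$$
S=\max_{e\ne0}\frac{e^\top\Omega e}{e^\top\Omega_0e}=\max_{u\ne0}\frac{u^\top Vu}{u^\top V_0u}.
$$

Human-only DPO with $Sn_l$ labels matches this best covariance in every direction.

### 4.2 Every instance needs human labels

**Theorem 1.** *There is a universal $c_0>0$ such that, under Assumptions 1–3,*

$$
\Omega_0\succeq c_0\,\Sigma^{-1}.
$$

*Consequently $\mathcal R(\hat f)\ge c_0d$ for every estimator. When $f^*=0$, the best constant is $8/3$.*

The bound of [3] is stated in terms of $n_l+n_u$, with the labeled fraction $p$ absorbed into the constant. By Theorem 1 and Lemma 1(2), the error of DeDPO is asymptotically of order at least $d/n_l$ at every instance in our setting, for every labeler. No improvement in the labeler removes the factor $1/p$.

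### 4.3 The largest possible saving

Let $K(M)$ be the supremum of $S$ over all instances, of all dimensions, that satisfy Assumptions 1–3 and $|f^*|\le M$. As in [3], put $\lambda=\sigma(M)(1-\sigma(M))$.

**Theorem 2.**

1. *$K(0)=3/2$. For $0\le M\le0.8$,*
$$
\frac32\le K(M)\le1+\frac{(3^{-1/2}+M^3/32)^2}{1-(3^{-1/2}+M/2)^2}.
$$
*In particular, $K(\log2)<3.4$.*
2. *There is a universal $C$ such that, for every $M\ge0$,*
$$
\frac1{4\lambda}\le K(M)\le\frac C\lambda .
$$
*Hence $K(M)=\Theta(e^M)$.*

Small $M$ means that the reward separates the images only weakly. It does not mean that all labels are close to coin flips: at $M=0$, some pairs can be nearly unanimous.

Under our assumptions, a fourfold asymptotic saving requires fitted odds above $2:1$ on some pairs. For the 25/75 split of [3] and $M=0$, Lemma 1(2) gives DeDPO a covariance of at least $\frac14\Omega+\frac34\cdot\frac23\Omega$. Its saving is then at most $4/3$.

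### 4.4 A spectral inequality for transitive raters

The general bounds follow from a statement about a single context. Here $g(a,b)$ is the probability that image $a$ is preferred to image $b$.

**Theorem 3.** *There is a universal $C_0$ with the following property. Let $\mu$ be a probability distribution on images, and let $g$ arise from transitive raters. Let $r$ be a bounded function such that*

$$
\int g(a,b)\,d\mu(b)=\int\sigma(r(a)-r(b))\,d\mu(b)\quad\text{for almost every }a. \tag{1}
$$

*Define $(\mathcal Lh)(a)=\int\sigma'(r(a)-r(b))\,(h(a)-h(b))\,d\mu(b)$. Then every bounded $h$ satisfies*

$$
\int(\mathcal Lh)^2\,d\mu\le C_0\iint g(a,b)\,g(b,a)\,(h(a)-h(b))^2\,d\mu(a)\,d\mu(b).
$$

The weight $g(a,b)g(b,a)$ is half the probability that two independent raters disagree on the pair. So the Laplacian of the disagreement graph dominates the squared Laplacian of the Bradley–Terry fit. The constant does not depend on the number of images, their probabilities, or the range of $r$.

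## 5 Examples

Each example has one context. Unless stated otherwise, the model has a free reward for each image, normalized to sum to zero. The risk is then convex, so a reward is optimal if it reproduces each image's overall win probability.

**Condorcet's cycle attains $3/2$ and $8/3$.** Take $k$ equally likely images, indexed by $\mathbb Z_k$. Rater $j$, uniform on $\mathbb Z_k$, has utility $(x-j)\bmod k$. If $a-b\equiv t\in\{1,\dots,k-1\}$, then $g(a,b)=1-t/k$. Every image wins half of its comparisons, so $f^*=0$ and $H=V=\Sigma/4$.

The matrix $\Sigma$ is a multiple of the identity in dimension $d=k-1$. The average of $g(1-g)$ over distinct pairs is

$$
\frac1{k-1}\sum_{t=1}^{k-1}\frac{t(k-t)}{k^2}=\frac{k+1}{6k}.
$$

Hence $\operatorname{tr}V_0=\frac{k+1}{6k}\operatorname{tr}\Sigma$, and

$$
\operatorname{tr}(\Sigma\Omega)=4d,\qquad \operatorname{tr}(\Sigma\Omega_0)=\frac{8(k+1)}{3k}\,d,\qquad S\ge\frac{3k}{2(k+1)}. \tag{2}
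$$

**Three images attain the order $e^M$.** Let $M>0$, $\varepsilon=\sigma(-M)$, $0<\delta<1-2\varepsilon$ and $q=\varepsilon+\delta/2$. Images $P,Q,O$ have probabilities $2\varepsilon$, $\delta$ and $1-2\varepsilon-\delta$. A fraction $1-q$ of the raters rank $P\succ Q\succ O$, and the rest rank $Q\succ O\succ P$.

The reward $(M,M,0)$, up to a shift, satisfies (1):

- Image $Q$ loses to a different image with probability $2\varepsilon(1-q)=\frac12(2\varepsilon)+\varepsilon(1-2\varepsilon-\delta)$.
- Image $O$ beats a different image with probability $2\varepsilon q=\varepsilon(2\varepsilon+\delta)$.
- The equation for $P$ follows, because both sides of (1) average to $1/2$.

Let $u$ be the direction that raises the reward of $Q$ by one relative to the others. The raters are unanimous on $\{Q,O\}$, so $u^\top V_0u=4\varepsilon\delta\,q(1-q)$. The pair $\{P,Q\}$ has $s=1/2$, so $u^\top Vu\ge\varepsilon\delta$. Therefore

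$$
S\ge\frac1{4q(1-q)}\longrightarrow\frac1{4\lambda}\quad\text{as }\delta\to0. \tag{3}
$$

**Each assumption is needed.** Each instance below satisfies the other two assumptions and has $f^*=0$ and $H=V=\Sigma/4$.

- *Without Assumption 1.* Use the cyclic raters above with $k\ge3$, but compare only a uniformly chosen adjacent pair, in random order. Then $V_0=\frac{k-1}{k^2}\Sigma$, so $S>k/4$.
- *Without Assumption 2.* Use three equally likely images with a deterministic rock–paper–scissors preference. Then $V_0=0$.
- *Without Assumption 3.* Use three equally likely images and one rater with a strict ranking. Give reward $\theta$ to the middle image and $0$ to the others. Then $\theta^*=0$ and $V_0=0$.

In each case the saving is unbounded and the floor of Theorem 1 fails.

## 6 Conclusion

With independent candidates and a smooth model that contains the best reward, transitivity limits what synthetic labels can achieve asymptotically. The error remains of order at least $d/n_l$. The best saving is $3/2$ in the limit of weak preferences and of order $e^M$ in general. Any larger asymptotic saving by a debiased method must come from the design of the pairs, from intransitive individuals, or from reward structure that the model cannot express.

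---

# Supplementary Material

## A Theoretical Proofs

### A.1 Reduction to one context

The first-order condition for Assumption 3 is

$$
\mathbb E\big[(s-g)\,(h(c,x^1)-h(c,x^0))\big]=0\quad\text{for all bounded }h. \tag{4}
$$

Swapping the two images changes the sign of $s-g$. With Assumption 1, equation (4) therefore gives (1) for almost every context, with $\mu=\mu_c$ and $r=r_{\theta^*}(c,\cdot)$.

Fix such a context. All integrals over images are with respect to $\mu$. Let $B(a)$ be the common value in (1), and let $s(a,b)=\sigma(r(a)-r(b))$. For bounded $h$, write

$$
w(a,b)=(h(a)-h(b))^2,\qquad D(h)=\iint g(a,b)\,g(b,a)\,w(a,b).
$$

For $h_u=u^\top\nabla_\theta r_{\theta^*}(c,\cdot)$, we have $u^\top V_0u=\mathbb E_cD(h_u)$ and $u^\top\Sigma u=2\,\mathbb E_c\operatorname{Var}_\mu(h_u)$.

**Triangle inequality.** We have $g(a,b)+g(b,a)=1$ and

$$
g(a,b)\le g(a,v)+g(v,b). \tag{5}
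$$

Both hold for each rater, with ties counted as $1/2$, and hence for the population.

**Ranks.** Attach an independent uniform tag in $[0,1]$ to each image, and extend $g$, $r$ and $h$ so that they ignore it. Each rater orders tied images by increasing or decreasing tag, according to one fair coin. Let $U_\omega(a)$ be the mass of the tagged images ranked below $a$. Then $U_\omega$ is uniform on $[0,1]$ under $\mu$. By Fubini's theorem, almost everywhere,

$$
g(a,b)=\Pr\nolimits_\omega\big(U_\omega(a)>U_\omega(b)\big),\qquad B(a)=\mathbb E_\omega U_\omega(a). \tag{6}
$$

### A.2 Proof of Theorem 3

Define $F(\tau)=\int\sigma(\tau-r(b))\,d\mu(b)$. This is an increasing bijection from $\mathbb R$ to $(0,1)$, and $B(a)=F(r(a))$. We first show that every set of images often beats its complement.

**Lemma 2.** *If $\mu(A)=F(\tau)$, then $\int_{a\in A}\int_{b\notin A}g(a,b)\ge F'(\tau)^2/4$.*

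*Proof.* The kernel $g-s$ is antisymmetric and has zero row integrals by (1). Its integral over $A\times A^c$ therefore vanishes, so we may replace $g$ by $s$. With $\pi(a)=\sigma(r(a)-\tau)$,

$$
s(a,b)=\frac{\pi(a)(1-\pi(b))}{\pi(a)(1-\pi(b))+\pi(b)(1-\pi(a))}\ge\pi(a)(1-\pi(b)).
$$

The integral is thus at least $\big(\int_A\pi\big)\big(\int_{A^c}(1-\pi)\big)$. The two factors are equal, because $\int(1-\pi)=\mu(A)$. Their sum is at least $\int\pi(1-\pi)=F'(\tau)$. ∎

Below, $\lesssim$ hides universal constants, and $D=D(h)$.

**Step 1: Fix one ranking.** By (6),

$$
D=\mathbb E_\omega\iint_{U_\omega(a)<U_\omega(b)}g(a,b)\,w(a,b).
$$

Choose a rater for whom the inner integral is at most $D$, and call its rank function $U$. Define

$$
T=\iiint_{U(a)<U(v)<U(b)}g(a,b)\,\big[w(a,v)+w(v,b)\big].
$$

The larger of $w(a,v)$ and $w(v,b)$ is at most twice the smaller plus $2w(a,b)$. So the bracket is at most $3\min\{w(a,v),w(v,b)\}+2w(a,b)$. By (5), the integrand is at most

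$$
3g(a,v)w(a,v)+3g(v,b)w(v,b)+2g(a,b)w(a,b).
$$

Hence $T\le8D$. It remains to prove $\int(\mathcal Lh)^2\lesssim T$.

**Step 2: Define two partitions.** Put $\eta=1/8$. For $i\in\mathbb Z$, let $q_i=F(i\eta)$ and $\delta_i=q_{i+1}-q_i$. Partition the images by rank and by reward:

$$
P_i=\{q_i\le U<q_{i+1}\},\qquad I_i=\{i\eta\le r<(i+1)\eta\}=\{q_i\le B<q_{i+1}\}.
$$

Then $\mu(P_i)=\delta_i$. Since $|\sigma''|\le\sigma'$, we have $F'(\tau+t)\le e^{|t|}F'(\tau)$. Also, $F'\ge\sigma'(\eta)\mu(I_i)$ on $[i\eta,(i+1)\eta]$. It follows that

$$
\delta_i\le e^{\eta|i-j|}\delta_j,\qquad \mu(I_i)\lesssim\delta_i,\qquad F'\lesssim\delta_i\ \text{ on }[i\eta,(i+1)\eta]. \tag{7}
$$

Let $m_i$ be the mean of $h$ on $P_i$, and define

$$
\alpha_i=\delta_i^{3/2}\,|m_{i+1}-m_i|,\qquad \gamma_i=\delta_i\Big(\int_{I_i}(h-m_i)^2\Big)^{1/2}.
$$

**Step 3: Control $h$ on the rank cells.** Fix $i$. Let $W=P_i\cup P_{i+1}$, of mass $\Delta_i=\delta_i+\delta_{i+1}$. Let $W^-=\{U<q_i\}$ and $W^+=\{U\ge q_{i+2}\}$. For $x\in W$, put

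$$
\operatorname{in}(x)=\int_{a\in W^-}g(a,x),\qquad \operatorname{out}(x)=\int_{b\in W^+}g(x,b),
$$

and let $\Phi=\int_{a\in W^-}\int_{b\in W^+}g(a,b)$.

Take $A=W^-\cup\{x\in W:\operatorname{in}(x)>\operatorname{out}(x)\}$. Its mass is $F(\tau)$ for some $\tau\in[i\eta,(i+2)\eta]$, and

$$
\Delta_i\le2\eta e^{2\eta}F'(\tau)\le F'(\tau)/3.
$$

By Lemma 2, the integral of $g$ over $A\times A^c$ is at least $9\Delta_i^2/4$. Pairs inside $W$ contribute at most $\Delta_i^2/4$. By the choice of $A$, the other pairs contribute exactly $\Phi+\int_W\min(\operatorname{in},\operatorname{out})$. Therefore

$$
\Phi+\int_W\min(\operatorname{in},\operatorname{out})\ge2\Delta_i^2. \tag{8}
$$

Let $Q_i=\min_m\int_W(h-m)^2$, and let $T_i$ be the part of $T$ whose middle point $v$ lies in $W$. We use three disjoint families of triples in $T_i$.

- Triples with $a\in W^-$ and $b\in W^+$ contribute at least $\Phi Q_i$.
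- Triples with $a\in W^-$ and $b=x\in W$ contribute at least $\int_{x\in W}\operatorname{in}(x)\int_{v\in W,\,U(v)<U(x)}w(v,x)$.
- Triples with $a=x\in W$ and $b\in W^+$ contribute at least $\int_{x\in W}\operatorname{out}(x)\int_{v\in W,\,U(v)>U(x)}w(v,x)$.

The last two together give at least $Q_i\int_W\min(\operatorname{in},\operatorname{out})$. By (8), $T_i\ge2\Delta_i^2Q_i$. Since $\sum_iT_i\le2T$, we obtain $\sum_i\Delta_i^2Q_i\le T$.

The decomposition of variance over $P_i$ and $P_{i+1}$ gives

$$
Q_i\ge\int_{P_i}(h-m_i)^2+\frac{\delta_i\delta_{i+1}}{\Delta_i}(m_{i+1}-m_i)^2 .
$$

With (7), this yields

$$
\sum_i\delta_i^2\int_{P_i}(h-m_i)^2\le T,\qquad \sum_i\alpha_i^2\lesssim T. \tag{9}
$$

**Step 4: Control $h$ on the reward cells.** We split $I_i$ according to rank.

Suppose $b\in I_i$ and $U(b)\ge q_{i+3}$. Then

$$
\int_{U(a)<q_{i+2}}g(a,b)\ge q_{i+2}-B(b)\ge\delta_{i+1}.
$$

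Every $v\in P_{i+2}$ lies between these $a$ and $b$ in rank, and $\int_{v\in P_{i+2}}w(v,b)\ge\delta_{i+2}(h(b)-m_{i+2})^2$. Since the sets $I_i$ are disjoint,

$$
\sum_i\delta_{i+1}\delta_{i+2}\int_{I_i\cap\{U\ge q_{i+3}\}}(h-m_{i+2})^2\le T. \tag{10}
$$

Suppose instead that $a\in I_i$ and $U(a)<q_{i-2}$. Then $\int_{U(b)\ge q_{i-1}}g(a,b)\ge B(a)-q_{i-1}\ge\delta_{i-1}$. Middle points in $P_{i-2}$ give

$$
\sum_i\delta_{i-1}\delta_{i-2}\int_{I_i\cap\{U<q_{i-2}\}}(h-m_{i-2})^2\le T. \tag{11}
$$

The rest of $I_i$ lies in the five cells $P_j$ with $|j-i|\le2$, where (9) controls $h-m_j$.

On each of these seven pieces, $h$ has been compared with some $m_j$ with $|j-i|\le2$. Replacing $m_j$ by $m_i$ costs at most a constant multiple of

$$
\delta_i^2\,\mu(I_i)\,(m_j-m_i)^2\lesssim\sum_{|k-i|\le2}\alpha_k^2 .
$$

Combining (7) and (9)–(11), we conclude that

$$
\sum_i\gamma_i^2\lesssim T. \tag{12}
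$$

**Step 5: Bound $\mathcal Lh$.** For $a\in I_i$ and $b\in I_j$,

$$
|h(a)-h(b)|\le|h(a)-m_i|+|h(b)-m_j|+|m_i-m_j|.
$$

We integrate each term over $b$ against $\sigma'(r(a)-r(b))$, using (7) and $\frac14e^{-|t|}\le\sigma'(t)\le e^{-|t|}$.

The first term gives $F'(r(a))\,|h(a)-m_i|\lesssim\delta_i|h(a)-m_i|$.

By Cauchy–Schwarz on each $I_j$, the second term gives at most a constant times $\sum_je^{-\eta|i-j|}\delta_j^{-1/2}\gamma_j$.

The third term is at most the sum of $|m_{k+1}-m_k|$ over $\min(i,j)\le k<\max(i,j)$. For each such $k$, the level $\tau_k=(k+1)\eta$ lies between $r(a)$ and $r(b)$, so

$$
\sigma'(r(a)-r(b))\le4e^{-|r(a)-\tau_k|}\,\sigma'(\tau_k-r(b)).
$$

The right side integrates over $b$ to $4e^{-|r(a)-\tau_k|}F'(\tau_k)\lesssim e^{-\eta|i-k|}\delta_k$. The third term thus gives at most a constant times $\sum_ke^{-\eta|i-k|}\delta_k^{-1/2}\alpha_k$.

Now take the $L^2$ norm over $a\in I_i$. Since $\mu(I_i)^{1/2}\lesssim e^{\eta|i-k|/2}\delta_k^{1/2}$,

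$$
\|\mathcal Lh\|_{L^2(I_i)}\lesssim\sum_ke^{-\eta|i-k|/2}(\alpha_k+\gamma_k).
$$

Young's convolution inequality on $\mathbb Z$, together with (9) and (12), gives $\int(\mathcal Lh)^2\lesssim T\le8D$. ∎

### A.3 The cyclic part of a population

**Lemma 3.** *Let $\kappa(a,b)=2g(a,b)-1-2(B(a)-B(b))$. For transitive raters and every bounded $h$,*

$$
\iint\kappa^2w\le\frac13\iint w .
$$

*Proof.* Let $\rho(t)=\operatorname{sign}(t)-2t$. By (6), $\kappa(a,b)=\mathbb E_\omega\,\rho(U_\omega(a)-U_\omega(b))$. For $0<|t|<1$ we have the absolutely convergent Fourier series

$$
\rho(t)^2=(1-2|t|)^2=\frac13+\sum_{j\ne0}\frac2{\pi^2j^2}\,e^{2\pi\mathrm ijt}.
$$

Since $U_\omega$ is uniform, $\int e^{2\pi\mathrm ijU_\omega}=0$ for $j\ne0$. Expanding $w$ therefore gives

$$
\iint\rho\big(U_\omega(a)-U_\omega(b)\big)^2w=\frac13\iint w-\sum_{j\ne0}\frac4{\pi^2j^2}\Big|\int h\,e^{2\pi\mathrm ijU_\omega}\Big|^2\le\frac13\iint w .
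$$

Jensen's inequality over $\omega$ completes the proof. ∎

### A.4 Proof of Theorem 1

For $u,u'\in\mathbb R^d$, the symmetry of $s(1-s)$ gives

$$
u'^\top Hu=2\,\mathbb E_c\int\Big(h_{u'}-\int h_{u'}\Big)\,\mathcal Lh_u .
$$

By Cauchy–Schwarz and Theorem 3,

$$
(u'^\top Hu)^2\le2C_0\,(u'^\top\Sigma u')\,(u^\top V_0u).
$$

Taking $u'=\Sigma^{-1}Hu$ and $c_0=1/(2C_0)$, we obtain

$$
V_0\succeq c_0\,H\Sigma^{-1}H. \tag{13}
$$

This is equivalent to $\Omega_0\succeq c_0\Sigma^{-1}$. The bound on $\mathcal R$ follows from Lemma 1(3).

If $f^*=0$, then $B=1/2$ and $4g(1-g)=1-\kappa^2$. Lemma 3 gives $V_0\succeq\Sigma/6$. Since $H=\Sigma/4$, we get $\Omega_0\succeq\frac83\Sigma^{-1}$. Letting $k\to\infty$ in (2) shows that $8/3$ is best possible. ∎

### A.5 Proof of Theorem 2

The lower bounds are (2) and (3). We prove the upper bounds.

**Part 1.** Fix a context and an $h$ with $\iint w>0$. Let $\|\cdot\|_w$ be the $L^2$ norm of the probability measure proportional to $w\,d\mu\,d\mu$. Lemma 3 says that $\|\kappa\|_w\le3^{-1/2}$. Because $\sigma'\le1/4$, we have $|B(a)-B(b)|\le M/4$. Hence

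$$
\|2g-1\|_w\le3^{-1/2}+M/2 .
$$

Put $t(a,b)=2s(a,b)-1=\tanh\frac{r(a)-r(b)}2$. By (1),

$$
t(a,b)-2(B(a)-B(b))=\int\big[t(a,b)+t(b,v)+t(v,a)\big]\,d\mu(v).
$$

If three numbers sum to zero, the sum of their hyperbolic tangents equals minus the product of those tangents. The integrand is therefore at most $(M/2)(M/4)^2=M^3/32$ in absolute value. The left side equals $\kappa-2(g-s)$, so

$$
\|2(g-s)\|_w\le3^{-1/2}+M^3/32 .
$$

Using $4g(1-g)=1-(2g-1)^2$, we conclude that

$$
\iint(g-s)^2w\le\frac{(3^{-1/2}+M^3/32)^2}{1-(3^{-1/2}+M/2)^2}\,D(h).
$$

The denominator is positive for $M\le0.8$. Take $h=h_u$ and average over contexts to obtain the claim.

**Part 2.** We claim that, almost everywhere,

$$
(g-s)^2\le\lambda^{-1}g(1-g)+3s(1-s). \tag{14}
$$

Both sides are symmetric in the two images. So evaluate $g$ and $s$ at $(a,b)$ with $\zeta=r(b)-r(a)\ge0$, which gives $s\le1/2$. There are three cases.

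- If $g\le1/2$, then $(g-s)^2\le\max(g,s)^2\le g(1-g)+s(1-s)$.
- If $g>1/2$ and $\zeta\le1$, then $(g-s)^2\le(1-s)^2=e^\zeta s(1-s)\le3s(1-s)$.
- If $g>1/2$ and $\zeta>1$, integrate $g(b,v)\le g(b,a)+g(a,v)$ over $v$. This gives $1-g\ge B(b)-B(a)\ge\lambda\zeta\ge\lambda$. Hence $(g-s)^2\le g\le g(1-g)/\lambda$.

By (14), $V\preceq(1+\lambda^{-1})V_0+3H$. Since $H\succeq\lambda\Sigma$, we have $H\Sigma^{-1}H\succeq\lambda H$, and (13) gives $H\preceq V_0/(c_0\lambda)$. Thus $V\preceq(2+3/c_0)\lambda^{-1}V_0$. ∎

### A.6 Proof of Lemma 1

Applying (4) to the second derivatives of $r_\theta$ shows that $\nabla^2R(\theta^*)=H\succ0$.

**Parts 1 and 2.** The DeDPO objective and its first two derivatives converge uniformly in probability to those of $R$. Hence $\hat\theta$ is consistent. A Taylor expansion gives $\hat\theta-\theta^*=-H^{-1}G+o_P(n_l^{-1/2})$, where

$$
G=\mathbb E_{n_l+n_u}[(s-\hat g)\psi]+\mathbb E_{n_l}[(\hat g-z)\psi].
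$$

This vector has mean zero. With $p_n=n_l/(n_l+n_u)$, a direct calculation gives

$$
n_l\operatorname{Cov}(G)=p_nV+(1-p_n)\operatorname{Cov}\big((z-\hat g)\psi\big).
$$

By conditioning on $y$, the last covariance equals $V_0+\operatorname{Cov}((g-\hat g)\psi)$. The central limit theorem for bounded independent summands proves part 2. Part 1 is the case $n_u=0$.

**Part 3.** We use the local asymptotic minimax theorem [16, Theorem 8.11] in the following form. Suppose a model is differentiable in quadratic mean at $u=0$ with nonsingular information $J$, and the target has derivative $\Lambda$ there. Then, for the quadratic loss given by a matrix $N\succeq0$, every estimator has local risk at least $\operatorname{tr}(N\Lambda J^{-1}\Lambda^\top)$.

The likelihood ratio of one labeled pair under $g_u$ is $1+(z-g)u^\top\psi$. The model is therefore differentiable in quadratic mean with $J=V_0$. This matrix is nonsingular by (13), whose proof did not use the present lemma. Unlabeled data and synthetic labels have a law that does not depend on $u$, so they can be averaged out by Jensen's inequality.

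The risk under $g_u$ is $R(\theta)-\mathbb E[g(1-g)(u^\top\psi)f_\theta]$. By compactness and the implicit function theorem, its minimizer is unique for small $u$ and has derivative $\Lambda=H^{-1}V_0$ at zero. Thus $\Lambda J^{-1}\Lambda^\top=\Omega_0$, which proves the claim for linear functionals.

For the logit error, let $\Pi f=\Sigma^{-1}\mathbb E_y[\psi f]$. Bessel's inequality gives

$$
\|\hat f-f_{\theta(u)}\|_2^2\ge\big(\Pi\hat f-\Pi f_{\theta(u)}\big)^\top\Sigma\,\big(\Pi\hat f-\Pi f_{\theta(u)}\big).
$$

The target $u\mapsto\Pi f_{\theta(u)}$ also has derivative $\Lambda$ at zero. Applying the theorem to $\Pi\hat f$ with $N=\Sigma$ completes the proof. ∎

## B Limitations

The statistical results hold for a fixed model as $n_l\to\infty$, with one timestep and one noise draw per image as in the theory of [3]. They do not contradict the experiments of [3], which use large networks, finite training and resampled noise.

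The perturbed preferences $g_u$ need not satisfy Assumptions 2 and 3, although they are allowed by the model of [3]. They do satisfy both for small $u$ when there are finitely many contexts and images, the rewards are free, and every ranking has positive probability. In that case $g$ is an interior point of the set of mixtures of rankings.

Finally, we have not optimized $c_0$ or $C$, and the exact value of $K(M)$ for $M>0$ remains open.
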